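\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{\textbf{A}\hspace{-3pt}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\D}{\mathrm D}
\newcommand{\rP}{\mathrm P}
\newcommand{\rR}{\mathrm R}
\newcommand{\rS}{\mathrm S}
\newcommand{\rK}{\mathrm K}
\newcommand{\F}{\mathrm F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\1}{\mathbf 1}
\newcommand{\es}{\varepsilon_\star}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Tr}{Tr}

\title{Acceptance rate and mixing of the Metropolis-adjusted\\ Langevin algorithm in high dimension}
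\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Durmus and Eberle asked how high the acceptance rate of a Metropolis-adjusted chain must be for it to mix as well as the unadjusted chain. For the Metropolis-adjusted Langevin algorithm (MALA) in high dimension, we show that any average acceptance rate bounded away from zero is enough, given a warm start. We assume only that the potential has a bounded Hessian and that the target satisfies a Poincar\'e inequality, with a condition number that is at most a small power of the dimension. Under the same assumptions, the optimal scaling theory of Roberts and Rosenthal holds without any product structure: the logarithm of the acceptance ratio is asymptotically Gaussian, and MALA follows the Langevin diffusion slowed down by exactly the acceptance rate. We also determine the best step size and the mixing time of MALA for each individual well-conditioned target, up to constant factors. The proofs rest on an exact Stein identity for the acceptance ratio.
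\end{abstract}

\section{Introduction}

Let $\pi$ be a probability measure on $\R^d$ with density proportional to $e^{-U}$. It is invariant for the Langevin diffusion
\begin{equation}\label{sde}
\dd Y_t=-\nabla U(Y_t)\,\dd t+\sqrt2\,\dd B_t .
\end{equation}
The unadjusted Langevin algorithm (ULA) with step size $\gamma$ moves from $x$ to
\begin{equation}\label{ula}
y=x-\gamma\nabla U(x)+\sqrt{2\gamma}\,G,\qquad G\sim\cN(0,I_d).
\end{equation}
The Metropolis-adjusted Langevin algorithm (MALA) \cite{RT} accepts this move with probability $1\wedge e^{-\Lambda(x,y)}$, where the \emph{energy error} $\Lambda$ is defined so that the chain is reversible for $\pi$. In practice, $\gamma$ is tuned until the average acceptance rate $a$ reaches a prescribed value.

In their study of the asymptotic bias of unadjusted methods, Durmus and Eberle \cite[Section 3.3]{DE} point out that there is no general theorem by which a sufficiently high acceptance rate transfers the mixing properties of the unadjusted chain to the adjusted one. They note that acceptance may vary across the state space, and they ask what ``sufficiently high'' should mean. We answer this question for MALA with a warm start.

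The difficulty is one of scales. If the diffusion has a spectral gap of order one, then a fraction of order $\sqrt\gamma$ of the proposed moves crosses a given median hyperplane. Even at an acceptance rate of $0.99$, far more moves than this are rejected when $\gamma$ is small. One has to show that rejections cannot accumulate along any such surface.

The product case $U(x)=\sum_iV(x_i)$ shows what to expect. For smooth $V$ and $\gamma$ of order $d^{-1/3}$, Roberts and Rosenthal \cite{RR} proved that $\Lambda$ is asymptotically Gaussian, with variance twice its mean $\lambda$. Hence
\begin{equation}\label{erfc}
a\approx2\Phi\big(-\sqrt{\lambda/2}\big),
\end{equation}
where $\Phi$ is the standard normal distribution function. They also proved that each coordinate follows \eqref{sde} at speed $a\gamma$ per step, and that this speed is maximal at $a\approx0.574$. Their argument uses the central limit theorem for a sum over coordinates. It has been extended to mean-field models \cite{BPS}, to perturbations of Gaussian measures \cite{PST}, and to rough product targets \cite{VK}, for which the exponent $1/3$ and the value $0.574$ can change. See \cite{DSZ} for a recent general treatment, \cite{YRR} for random walk proposals on graphical models, and \cite{GIKP} for \eqref{erfc} in lattice field theory. As observed in \cite{DE}, the known scaling limits concern essentially models with a limited amount of interaction.

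A second line of work bounds the mixing time without structural assumptions. For well-conditioned log-concave targets and a warm start, the worst-case order is $d^{1/2}$ up to logarithms \cite{CLA,WSC}; see \cite{CG1} for an extension under isoperimetry. Better exponents are known for MALA and Hamiltonian Monte Carlo under Frobenius bounds on third derivatives \cite{CG2,Ob}. These results, like the coupling approach in \cite{BO}, take the step size small enough for rejection to be unlikely outside a set of very small measure. They do not apply to a step size selected through the average acceptance rate. Kim and Rao \cite{KR} transfer spectral gaps from reversible proposals, under conditions such as bounded oscillation of a log-density ratio.

Our goal is to remove both restrictions. Suppose that $\|\nabla^2U\|\le L$ and that \eqref{sde} has spectral gap at least $m$. We assume no convexity, no third derivatives and no independence between coordinates. For bounded $\kappa=L/m$ and large $d$, we prove the following.
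\begin{enumerate}
\item[(i)] Formula \eqref{erfc} holds uniformly over all targets and all step sizes, and $\Lambda$ is asymptotically Gaussian unless $a\to0$ (Theorem \ref{th:clt}).
\item[(ii)] If $a$ is bounded away from zero, then MALA mixes from a warm start in $O(1/(m\gamma))$ steps. The constant depends on $a$ and the accuracy, but not on $\kappa$ or $d$ (Theorem \ref{th:mix}).
\item[(iii)] In the normalized Euclidean distance, MALA follows \eqref{sde} at speed $a\gamma$ per step (Theorem \ref{th:limit}).
\item[(iv)] For each target, the mixing time at the best step size is of order $1/(L\gamma_*)$. Here $\gamma_*$ solves $\gamma\int|\nabla U-\rP_\gamma\nabla U|^2\dd\pi=1$, and $(\rP_t)$ is the semigroup of \eqref{sde}. Tuning to any fixed acceptance rate in $(0,1)$ attains this order (Theorem \ref{th:opt}).
\end{enumerate}

The main tool is an exact representation of $\Lambda$ as a divergence plus a remainder, together with a concentration bound for the remainder. The representation was suggested by the forward-backward martingale decomposition of Lyons and Zheng \cite{LZ}. Deducing normal approximation from such a representation follows \cite{Ch,NP}. Spectral calculus applied to $\nabla U$ and weighted divergence estimates have recently been used to bound the bias of unadjusted schemes \cite{PW,CCLZ}. In the mixing proof, we use the auxiliary variable of Titsias and Papaspiliopoulos \cite{TP} and a semigroup argument in the style of Ledoux \cite{Le}.

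Section \ref{sec:main} states the results, Section \ref{sec:ex} applies them to examples and discusses their limits, and Section \ref{sec:proofs} contains the remaining proofs.

\section*{Notation}
We write $g=\nabla U$, $H=\nabla^2U$, $g_x=g(x)$ and $H_x=H(x)$. The generator of \eqref{sde} is $\cL=\Delta-\ps g\nabla$, and $\rS_tf(x)=\E f(x+\sqrt{2t}\,G)$ is the heat semigroup. Operators act componentwise. For matrices and tensors, $\|\cdot\|_\F$ and $\ps\cdot\cdot$ are the Frobenius norm and inner product, and $T[A]$ is the contraction of a symmetric tensor $T$ with a vector or matrix $A$. The differential is $\D$, $\|\cdot\|_p$ is the $L^p$ norm of the Euclidean or Frobenius norm, and $\sd$ is the standard deviation. For a density $\nu$, we set $\dv_\nu V=\dv V+\ps V{\nabla\log\nu}$; on tensor fields this acts on the last index. The letters $C,c$ denote positive universal constants which may change from line to line. We write $A\lesssim B$ for $A\le C\kappa^CB$.

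\section{Main results}\label{sec:main}

The following two assumptions are in force throughout.

\begin{assumption}\label{A1}
$U\in C^2(\R^d)$, and the operator norm of $\nabla^2U$ is bounded by $L$.
\end{assumption}

\begin{assumption}\label{A2}
There is $m>0$ such that $m\Var_\pi(f)\le\int|\nabla f|^2\dd\pi$ for all locally Lipschitz $f$.
\end{assumption}

We set $\kappa=L/m$, which is at least $1$. Let $\rR_\gamma$ be the transition kernel of \eqref{ula}, and let $\mu$ denote both the measure $\pi(\dd x)\rR_\gamma(x,\dd y)$ and its density. For a function of two variables, write $f^*(x,y)=f(y,x)$. The energy error is $\Lambda=\log(\mu/\mu^*)$, that is,
\begin{equation}\label{Lambda}
\Lambda(x,y)=U(y)-U(x)-\tfrac12\ps{y-x}{g_x+g_y}+\tfrac\gamma4\big(|g_y|^2-|g_x|^2\big).
\end{equation}
The average acceptance rate and the mean energy error are
\[
a=\int e^{-\Lambda_+}\dd\mu=1-\|\mu-\mu^*\|_{\mathrm{TV}},\qquad
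\lambda=\int\Lambda\,\dd\mu=\mathrm{KL}(\mu\,|\,\mu^*).
\]

We begin with the identity on which all our results rest. Let
\[
\bar g(x,y)=\int_0^1\big(\rS_{\gamma u(1-u)}g\big)\big(x+u(y-x)\big)\,\dd u
\]
be the average of $g$ along a Brownian bridge from $x$ to $y$. With $v=y-x+\gamma g_x$, define a vector field $Z=(Z_x,Z_y)$ and a function $\Gamma$ on $\R^{2d}$ by
\begin{equation}\label{ZGamma}
Z_x=\gamma(g_y-\bar g),\qquad Z_y=\gamma(\bar g-g_x),\qquad
\Gamma=\tfrac\gamma4|g_y-g_x|^2-\tfrac12\ps{Z_x}{H_xv}.
\end{equation}

\begin{lemma}[Stein identity for the energy error]\label{lem:id}
We have
\[
\Lambda=\Gamma-\dv_\mu Z\qquad\text{and}\qquad\ps Z{\nabla\Lambda}=\Gamma+\Gamma^*.
\]
\end{lemma}

\begin{proof}
Differentiating $u\mapsto(\rS_{\gamma u(1-u)}U)(x+u(y-x))$ and integrating over $[0,1]$ gives
\[
U(y)-U(x)-\ps{y-x}{\bar g}=\gamma\int_0^1(1-2u)\big(\rS_{\gamma u(1-u)}\Delta U\big)(x+u(y-x))\,\dd u=-\dv Z .
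\]
Moreover, $-\nabla_y\log\mu=v/(2\gamma)$ and $-\nabla_x\log\mu=g_x-v/(2\gamma)+H_xv/2$. Therefore
\begin{align*}
-\dv_\mu Z&=-\dv Z+\ps{\bar g-\tfrac12(g_x+g_y)}v+\gamma\ps{g_y-\bar g}{g_x}+\tfrac12\ps{Z_x}{H_xv}\\
&=U(y)-U(x)-\tfrac12\ps{y-x}{g_x+g_y}+\tfrac\gamma2\ps{g_y-g_x}{g_x}+\tfrac12\ps{Z_x}{H_xv},
\end{align*}
which is $\Lambda-\Gamma$. Since $\bar g^*=\bar g$, the exchange of $x$ and $y$ maps the vector field $Z$ to $-Z$. Hence $-\Lambda=\Gamma^*+\dv_{\mu^*}Z$. Adding the two identities and using $\dv_{\mu^*}Z=\dv_\mu Z-\ps Z{\nabla\Lambda}$ proves the second claim.
\end{proof}

Integration by parts now gives $\int\Gamma\,\dd\mu=\lambda$ and
\[
\int\Lambda\,\phi(\Lambda)\,\dd\mu=\int\big\{\Gamma\phi(\Lambda)+(\Gamma+\Gamma^*)\phi'(\Lambda)\big\}\,\dd\mu .
\]
If $\Gamma$ were constant, this would characterize the law $\cN(\lambda,2\lambda)$. The fluctuations of $\Gamma$ are governed by the two quantities
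\[
\Sigma=\Sigma(\gamma)=\gamma\int|g-\rP_\gamma g|^2\dd\pi,\qquad\delta=(L\gamma)^3d .
\]

\begin{proposition}\label{pr:conc}
If $L\gamma\le1$, then $c\Sigma-C\delta\le\lambda\le C(\Sigma+\delta)$ and
\[
\|\Gamma-\lambda\|_{L^2(\mu)}\lesssim\eta:=(L\gamma)^{2/5}(1+\Sigma)^{3/5}(1+\delta)^{1/2}.
\]
\end{proposition}

The proof is given in Section \ref{sec:conc}. The theorems below put no restriction on the step size. Their error terms have the form
\begin{equation}\label{es}
\es=C(\kappa/a)^Cd^{-c}.
\end{equation}
Thus $\es\to0$ as long as $\kappa$ and $1/a$ are bounded by a small power of $d$.

\subsection{The law of the energy error}

\begin{theorem}\label{th:clt}
Let $N\sim\cN(\lambda,2\lambda)$. For every $\gamma>0$ and every $1$-Lipschitz $h:\R\to[-1,1]$,
\[
\Big|\int h(\Lambda)\,\dd\mu-\E h(N)\Big|\le\es .
\]
Moreover, $\sup_{\gamma>0}\big|a-2\Phi(-\sqrt{\lambda/2})\big|\le C\kappa^Cd^{-c}$.
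\end{theorem}

\subsection{Acceptance implies mixing}

Let $\rK_\gamma$ be the MALA kernel and $\bar\rK_\gamma=(I+\rK_\gamma)/2$ its lazy version. The Dirichlet form of $\rK_\gamma$ is
\[
\cE(f)=\frac12\int(f(x)-f(y))^2e^{-\Lambda_+}\dd\mu .
\]

\begin{theorem}\label{th:mix}
For every $\gamma>0$ and every measurable $f:\R^d\to[0,1]$,
\begin{equation}\label{wpi}
\Var_\pi(f)\le\frac{C}{a^C\,m\gamma}\,\cE(f)+\es .
\end{equation}
Consequently, for every probability measure $\nu\le M\pi$ and every $n\ge0$,
\begin{equation}\label{chi}
\chi^2\big(\nu\bar\rK_\gamma^n\,\big|\,\pi\big)\le M\exp(-c\,a^Cm\gamma n)+M^2\es .
\end{equation}
\end{theorem}

The condition number and the dimension enter only through $\es$. This remainder cannot be dropped. Indeed, $a\ge1/2$ when $L\gamma=cd^{-1/2}$ (see \eqref{reject}), whereas for every step size there are well-conditioned targets on which the spectral gap of MALA is $O(d^{-1}\log d)$ \cite{LST}.

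\subsection{The diffusion limit}

The next result identifies the exact slowdown caused by rejections. It uses the normalized distance $d^{-1/2}|x-y|$, which controls the intensive observables considered in \cite{DE}.

\begin{theorem}\label{th:limit}
Let $(X_k)$ be the chain with kernel $\rK_\gamma$ and $X_0\sim\pi$. Let $A_n$ be the number of accepted moves among the first $n$ proposals.
\begin{enumerate}
\item[(i)] If $n\ge(L\gamma)^{-3/4}$, then $\E|A_n/n-a|^2\le\es$.
\item[(ii)] There is a coupling with the solution of \eqref{sde} started at $X_0$ such that, for every $T>0$,
\[
\E\Big[1\wedge\max_{k\le T/(L\gamma)}\sqrt{L/d}\;|X_k-Y_{ak\gamma}|\Big]\le C_T\,\es ,
\]
where $C_T$ depends only on $T$.
\end{enumerate}
\end{theorem}

\subsection{The best step size for a given target}

Let $t_{\rm mix}(\gamma)$ be the least $n$ such that $\|\nu\bar\rK_\gamma^n-\pi\|_{\rm TV}\le1/4$ for all probability measures $\nu\le2\pi$. By the spectral theorem, $\Sigma(\gamma)/\gamma$ is positive, continuous and nondecreasing. Hence there is a unique $\gamma_*$ with $\Sigma(\gamma_*)=1$. As in \cite{DE}, we set
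\[
M_1=\int|\cL g|^2\dd\pi,\qquad M_4=\int\|\D^2g\|_\F^2\,\dd\pi ,
\]
with the value $+\infty$ if $g$ lacks the required regularity.

\begin{theorem}\label{th:opt}
Suppose that $d\ge C\kappa^C$. Then
\begin{equation}\label{opt}
\frac{c\,\kappa^{-C}}{L\gamma_*}\le\inf_{\gamma>0}t_{\rm mix}(\gamma)\le C\kappa\max\Big(\frac1{L\gamma_*},\,d^{1/3}\Big),
\end{equation}
and
\begin{equation}\label{gstar}
\frac{d^{1/3}}{2\kappa}\le\frac1{L\gamma_*}\le\min\Big(d^{1/2},\,\frac{M_1^{1/3}}L\Big).
\end{equation}
If $a_0\in(0,1/2]$ and $d\ge C(\kappa/a_0)^C$, then every step size with $a\in[a_0,1-a_0]$ satisfies $t_{\rm mix}(\gamma)\le C(\kappa/a_0)^C\inf_{\gamma'}t_{\rm mix}(\gamma')$.
\end{theorem}

The lower bounds in \cite{CLA,WSC} exhibit particular hard targets. The lower bound in \eqref{opt} holds for every target. The upper bound recovers the order $\kappa d^{1/2}$ of \cite{WSC} for $d\ge C\kappa^C$, without logarithms. For bounded $\kappa$, the mixing time is of exact order $d^{1/3}$ whenever $M_1=O(L^3d)$. This is the condition under which \cite{DE} obtain the product-case bias for ULA.

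\section{Acceptance in high dimension: Examples and applications}\label{sec:ex}

\subsection{The value $0.574$}

By Theorems \ref{th:clt} and \ref{th:limit}, the speed of MALA is determined by the function $\gamma\mapsto\lambda$. For sufficiently smooth targets, this function is cubic to leading order.

\begin{proposition}\label{pr:nice}
Suppose that $U\in C^4(\R^d)$, and that $\|\D^3U[e]\|_\F\le L_3L^{3/2}$ and $\|\D^4U[e]\|_\F\le L_3L^2$ everywhere, for all unit vectors $e$. If $L\gamma\le1$, then
\[
\Big|\lambda-\frac{\gamma^3}{12}(3M_1+2M_4)\Big|\le C(1+L_3)^2(L\gamma)^{7/2}d .
\]
\end{proposition}

Consider any sequence of such targets with $d\to\infty$ and with $\kappa$ and $L_3$ bounded. Then $3M_1+2M_4$ is of exact order $L^3d$. Taking $\gamma^3=12s^3/(3M_1+2M_4)$ with $s>0$ fixed, we find that the speed $a\gamma$ is asymptotically proportional to $2s\,\Phi(-s^{3/2}/\sqrt2)$. Up to a change of parameter, this is the function optimized in \cite{RR}, and its maximum is attained at $a\approx0.574$. The derivative bounds hold for finite-range and pairwise mean-field models whose interaction potentials have bounded derivatives of orders two to four. They are also invariant under rotations.

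\subsection{The Gaussian case and oscillating perturbations}

\begin{example}
For $U(x)=|x|^2/2$, we have $\Lambda=\frac\gamma4(|y|^2-|x|^2)$ and $\Gamma=-\frac{\gamma^2}4\ps{y-x}x$. Thus $\lambda=\gamma^3d/4$, $\Var_\mu(\Gamma)=\gamma^5(1+\gamma)d/8$, and $\Sigma=\gamma(1-e^{-\gamma})^2d$. In particular, $\gamma_*\sim d^{-1/3}$.
\end{example}

\begin{example}
Let $U(x)=\frac12\sum_i\{x_i^2+k^{-2}\cos(kx_i)\}$ with $1\le k\le d^{1/4}$, a family used in \cite{CLA}. Here $\kappa=3$, $M_1$ is of order $dk^2$, and $\int\|\D\cL g\|_\F^2\dd\pi\le Cdk^4$. Hence the part of the spectrum of $-\cL$ below $Ck^2$ contributes at least half of $M_1$, and $\Sigma$ is of order $\gamma^3dk^2$ for $\gamma k^2\le1$. By Theorem \ref{th:opt}, the optimal mixing time is of order $(dk^2)^{1/3}$. Every exponent between $1/3$ and $1/2$ therefore occurs.
\end{example}

\subsection{Comparison with the unadjusted chain}

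If $\nabla^2U\ge mI_d$ and $L\gamma\le1$, then ULA contracts Wasserstein distances by the factor $1-m\gamma$ per step. Theorem \ref{th:mix} gives MALA the same rate, up to a factor depending only on $a$.

More generally, assume as in \cite{DE} that $\pi$ has a second moment and that $\mathbf W_1(\nu\rP_t,\pi)\le Ae^{-mt}\mathbf W_1(\nu,\pi)$ for all $\nu$, where $\mathbf W_1$ is the Wasserstein distance. Then $\|\rP_tf-\pi(f)\|_{L^2(\pi)}=O(e^{-mt})$ for each Lipschitz $f$, and the spectral theorem gives \textbf{A}\ref{A2} with the same $m$. Our results thus cover the non-convex, asymptotically contractive potentials considered there. Theorem \ref{th:limit}(i) shows that, in stationarity, $a$ can be estimated from far fewer steps than are needed for mixing.

Parts of the question in \cite{DE} remain open. The rate $a$ is an average under $\pi$, and our results say nothing about cold starts; see \cite{AC} for the construction of warm starts. The bound \eqref{chi} gives convergence only down to an accuracy $d^{-c}$, and we have not optimized any exponent. We do not treat Hamiltonian Monte Carlo with several leapfrog steps.

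\section{Proofs}\label{sec:proofs}

All statements are invariant under the scaling $x\mapsto\sqrt L\,x$, so we assume $L=1$ and $m=1/\kappa$. Unless stated otherwise, $x\sim\pi$, $G$ is an independent standard Gaussian vector, $x_t=x-tg_x+\sqrt{2t}\,G$ and $y=x_\gamma$. By \textbf{A}\ref{A2}, $\pi$ has moments of all orders. All functions integrated by parts below, and their gradients, grow at most polynomially, so there are no boundary terms.

\subsection{Standard estimates}

The measures $\pi$ and $\pi\otimes\cN(0,I_d)$ satisfy the Poincar\'e inequality with constant $\kappa$. Hence, for $p\ge2$ (see \cite[Section 2]{Mi}),
\begin{equation}\label{lp}
\|f-\E f\|_p\le Cp\sqrt\kappa\,\|\nabla f\|_p .
\end{equation}
Two integrations by parts give, for a $C^1$ vector field $V$,
\begin{equation}\label{div}
\|\dv_\pi V\|_2^2=\E\big[\Tr((\D V)^2)+\ps V{HV}\big]\le\|\D V\|_2^2+\|V\|_2^2 .
\end{equation}
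The inequality extends to tensor fields by summing over components. Since $H\ge-I_d$, we have \cite[Sections 3.2 and 4.7]{BGL}
\begin{equation}\label{grad}
|\nabla\rP_sf|\le e^s\rP_s|\nabla f|,\qquad|\nabla\rP_sf|\le C_0s^{-1/2}(\rP_sf^2)^{1/2},
\end{equation}
the second for $0<s\le1$ and with a universal $C_0$. The inequalities of Pinsker and of Bretagnolle and Huber read
\begin{equation}\label{pinsker}
1-a\le\sqrt{\lambda/2},\qquad a\ge\tfrac12e^{-\lambda}.
\end{equation}
For $\nu_0=\cN(w,tI_d)$, Talagrand's inequality and the logarithmic Sobolev inequality \cite{BGL} give
\begin{equation}\label{T2}
\mathbf W_2(\nu,\nu_0)^2\le2t\,\mathrm{KL}(\nu\,|\,\nu_0)\le t^2\int\Big|\nabla\log\frac{\dd\nu}{\dd\nu_0}\Big|^2\dd\nu .
\end{equation}

Let $\sigma$ be the sum of the spectral measures of the components of $g$ for the operator $-\cL$. Since $\E g=0$, it is supported in $[1/\kappa,\infty)$. Its mass is $\E|g|^2=\E\Delta U\le d$. This mass is at least $d/\kappa$, because $d=\E\ps{x-\E x}g\le\sqrt{\kappa d}\,\|g\|_2$. The first moment of $\sigma$ is $\E\|H\|_\F^2\le d$, and the second is $M_1$. From $\Sigma=\gamma\int(1-e^{-\gamma\xi})^2\sigma(\dd\xi)$ we obtain
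\begin{equation}\label{Sig}
\Sigma\le\min(\gamma^2d,\gamma^3M_1),\qquad\text{and}\qquad\delta\le4\kappa^3\Sigma\quad\text{if }\gamma\le\kappa .
\end{equation}
This proves \eqref{gstar} for $d\ge4$. Finally, fix $t\le1$ and couple $x_t$ synchronously with the stationary diffusion started at $Y_0=x$. Then
\begin{equation}\label{sync}
\|Y_t-x\|_2+\|x_t-x\|_2\le C\sqrt{td},\qquad\|x_t-Y_t\|_2\le Ct^{3/2}\sqrt d .
\end{equation}

\subsection{Proof of Proposition \ref{pr:conc}}\label{sec:conc}

The function $\Gamma$ involves $H$, on whose modulus of continuity we have no control. We shall use divergences to move derivatives onto Gaussian averages. We first record their regularity.

\begin{lemma}\label{lem:smooth}
For $t>0$, vectors $e$ and matrices $B$, the following bounds hold pointwise:
\begin{gather*}
\|\D^3\rS_tU[e]\|_\F\le t^{-1/2}|e|,\qquad|\D^3\rS_tU[B]|\le t^{-1/2}\|B\|_\F,\\
\|\D^4\rS_tU[e]\|_\F\le t^{-1}|e|,\qquad\|\D^4\rS_tU[B]\|_\F\le t^{-1}\|B\|_\F .
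\end{gather*}
\end{lemma}

\begin{proof}
If $f$ is $1$-Lipschitz, Gaussian integration by parts and Bessel's inequality for $\nabla f$ give $\|\D^2\rS_tf\|_\F\le(2t)^{-1/2}$ and $\|\D^3\rS_tf\|_\F\le t^{-1}$. With $f=\ps eg$, this proves the two bounds involving $e$, the first with constant $(2t)^{-1/2}$. By duality, $|\D^3\rS_tU[B]|\le(2t)^{-1/2}\|B\|_\F$. Thus $f=\ps B{\rS_{t/2}H}$ has Lipschitz constant at most $t^{-1/2}\|B\|_\F$. The last bound follows from $\D^4\rS_tU[B]=\D^2\rS_{t/2}f$.
\end{proof}

For $0<t\le1$, let $g_t,H_t,T_t,T_t'$ be the derivatives of $\rS_tU$ of orders $1,2,3,4$, evaluated at $x-tg_x$ and regarded as functions of $x$. Thus $g_t=\rR_tg$ and $H_t=\rR_tH$. With a dot denoting $\partial_t$, the chain rule gives
\begin{equation}\label{chain}
\D g_t=H_t(I_d-tH),\qquad\dot g_t=\dv_\pi H_t+tT_t[H],\qquad\dot H_t=\dv_\pi T_t+tT_t'[H].
\end{equation}
By Lemma \ref{lem:smooth} and \eqref{div},
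\begin{equation}\label{dots}
|tT_t[H]|\le\sqrt{td},\qquad\|\dot H_t\|_2\le4\sqrt d/t .
\end{equation}

\begin{lemma}\label{lem:duh}
For $0<t\le1$,
\begin{gather*}
\|g_t-\rP_tg\|_2\le Ct^{3/2}\sqrt d,\qquad\|H_t-\D\rP_tg\|_2\le Ct\sqrt d,\\
\|\dv_\pi H_t-\cL\rP_tg\|_2\le C\sqrt{td}\,\log(e/t).
\end{gather*}
\end{lemma}

\begin{proof}
Put $\mathcal A=-\cL$, so that $\|\D f\|_2=\|\mathcal A^{1/2}f\|_2$. By duality, $\mathcal A^{-1/2}\dv_\pi$ extends to a contraction on $L^2(\pi)$. Set
\[
\psi_t=\mathcal A^{-1/2}\dv_\pi(tH_tH),\qquad\beta_t=tT_t[H].
\]
By \eqref{dots}, $\|\psi_t\|_2\le t\sqrt d$, $\|\dot\psi_t\|_2\le5\sqrt d$ and $\|\beta_t\|_2\le\sqrt{td}$. By \eqref{chain}, $\dot g_t=\cL g_t+\mathcal A^{1/2}\psi_t+\beta_t$ in the weak sense. Duhamel's formula gives $e_t:=g_t-\rP_tg=e^1_t+e^2_t$, where
\[
e^1_t=\int_0^t\mathcal A^{1/2}\rP_r\psi_{t-r}\,\dd r,\qquad e^2_t=\int_0^t\rP_{t-r}\beta_r\,\dd r .
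\]
For $0\le k\le1$, the operator $\mathcal A^k\rP_r$ has norm at most $r^{-k}$. This gives the first claim, and also $\|\mathcal A^{1/2}e_t^2\|_2\le2t\sqrt d$. Integrating by parts in time,
\[
\mathcal A^{1/2}e^1_t=\psi_t-\int_0^t\rP_r\dot\psi_{t-r}\,\dd r .
\]
Hence $\|\D e_t\|_2\le Ct\sqrt d$, and the second claim follows from \eqref{chain}.

For the third claim, it suffices to bound $\dot e_t$. We have $\dot e_t^1=\int_0^t\mathcal A^{1/2}\rP_r\dot\psi_{t-r}\,\dd r$, whose norm is at most $C\sqrt{td}$. For fixed $\tau>0$,
\[
\|\partial_t\rP_\tau e_t^2\|_2=\Big\|\rP_\tau\beta_t-\int_0^t\mathcal A\rP_{\tau+t-r}\beta_r\,\dd r\Big\|_2\le\sqrt{td}\,\big(1+\log(1+t/\tau)\big).
\]
Finally, $\|(I-\rP_\tau)\dot e_t\|_2\le\sqrt\tau\,\|\D\dot e_t\|_2\le C\sqrt{\tau d}/t$, by \eqref{chain}, \eqref{dots} and $\|\D\cL\rP_tg\|_2\le\sqrt d/t$. Take $\tau=t^3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:conc}]
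Put $\varrho=\sqrt{(1+\Sigma)/\gamma}$, so that $\eta=\sqrt{1+\delta}\,\gamma\varrho^{6/5}$. By \eqref{Sig} and Lemma \ref{lem:duh}, for $0<t\le\gamma$,
\begin{equation}\label{rho}
\gamma^{-1/2}\le\varrho,\qquad\gamma\sqrt d\lesssim\varrho,\qquad\|\rP_tg-g\|_2\le\varrho,\qquad\|g_t-g\|_2\lesssim\varrho .
\end{equation}

\emph{Step 1: conditioning on $x$.} From \eqref{ZGamma}, $\|\nabla_y\Gamma\|_2\le C\gamma\sqrt{\gamma d}$. By the Gaussian Poincar\'e inequality, $\bar\Gamma=\E[\Gamma\,|\,x]$ satisfies $\|\Gamma-\bar\Gamma\|_2\le C\gamma^2\sqrt d\lesssim\eta$. Gaussian integration by parts in $v=\sqrt{2\gamma}\,G$ yields
\begin{equation}\label{barG}
\bar\Gamma=\frac\gamma4\E\big[|g_y-g_x|^2\,\big|\,x\big]-\gamma^2\ps H{H_\gamma}+\int_0^\gamma t\ps H{H_t}\,\dd t .
\end{equation}

\emph{Step 2: the mean.} By \eqref{sync} and Lemma \ref{lem:duh}, with universal implied constants,
\begin{equation}\label{means}
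\begin{gathered}
\E|g_y-g_x|^2=2\int(1-e^{-\gamma\xi})\,\sigma(\dd\xi)+O(\gamma^2d),\\
\E\ps{H_r}{H_t}=\int\xi e^{-(r+t)\xi}\,\sigma(\dd\xi)+O(\gamma d)
\end{gathered}
\end{equation}
for $0\le r,t\le\gamma$, where $H_0=H$. Hence $\lambda=\gamma\int k(\gamma\xi)\,\sigma(\dd\xi)+O(\delta)$ with
\[
k(u)=\frac{1-e^{-u}}2-ue^{-u}+\frac{1-(1+u)e^{-u}}u .
\]
We have $(uk)'=\frac12e^{-u}(e^u-1-u+2u^2)>0$. Thus $k>0$, $k(u)\sim5u^2/12$ at zero, and $k\to1/2$ at infinity. So $k(u)$ is comparable to $(1-e^{-u})^2$, which proves the bounds on $\lambda$.

\emph{Step 3: decomposition of $\bar\Gamma$.} Let
\[
J(x)^2=\E\big[|g_y-g_x-H_\gamma v|^2\,\big|\,x\big],\qquad I(r,t)=\ps{H_r-H}{H_t}.
\]
For fixed $x$, $H_\gamma v$ is the orthogonal projection of $g_y-g_x$ onto the linear functions of $G$. Hence $J$ is $3$-Lipschitz, and \eqref{barG} becomes
\begin{equation}\label{dec}
\bar\Gamma=\frac\gamma4J^2+\int_0^\gamma t\,\{I(\gamma,\gamma)+I(t,\gamma)-I(\gamma,t)\}\,\dd t .
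\end{equation}
By \eqref{means},
\[
\E J^2=2\int\big(1-e^{-\gamma\xi}-\gamma\xi e^{-2\gamma\xi}\big)\,\sigma(\dd\xi)+O(\gamma^2d)\lesssim\varrho^2 .
\]
The Poincar\'e inequality gives $\sd(\gamma J^2)\lesssim\gamma\varrho\le\eta$. By \eqref{dec} and Minkowski's inequality, it remains to prove
\begin{equation}\label{claim}
\gamma^2\sd(I(r,t))\lesssim\frac\gamma u\,\eta\qquad\text{for }0<r,t\le\gamma,\quad u=r\wedge t .
\end{equation}
Put $F=g_r-g$. This field is $3$-Lipschitz, $\|F\|_2\lesssim\varrho$, and $H_r-H=\D F+rH_rH$. Therefore
\begin{equation}\label{three}
I(r,t)=\dv_\pi(H_tF)+r\ps H{H_rH_t}-\ps F{\dv_\pi H_t}.
\end{equation}

\emph{Step 4: the first two terms.} By Lemma \ref{lem:smooth}, $\|\D(H_tF)\|_\F\le3\sqrt d+2t^{-1/2}|F|$. Thus \eqref{div} and \eqref{rho} give $\gamma^2\|\dv_\pi(H_tF)\|_2\lesssim(\gamma/t)\gamma\varrho$.

For the second term, let $B=H_rH_t$. Its operator norm is at most $1$, and $\|\partial_eB\|_\F\le4u^{-1/2}$ for unit vectors $e$. Let $\tau=\gamma u$ and $F'=g-\rS_\tau g$. Then $F'$ is $2$-Lipschitz, $|F'|\le\sqrt{2\tau d}$, and
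\[
\ps HB=\ps{\rS_\tau H}B+\dv_\pi(B^{\rm T}F')-\ps{F'}{\dv_\pi B}.
\]
The first summand is $C\sqrt{d/\tau}$-Lipschitz. By \eqref{div}, the other two have $L^2$ norm at most $C(\sqrt d+d\sqrt\gamma)$. Consequently,
\[
\gamma^2r\,\sd\ps HB\lesssim\big(\sqrt{\gamma/u}+\sqrt\delta\big)\gamma^2\sqrt d\lesssim(\gamma/u)\,\eta .
\]

\emph{Step 5: the last term.} We approximate $\dv_\pi H_t$ by a Lipschitz field. Let $\theta=\varrho^{-1/5}/4$ and
\[
V=\tfrac43V_\theta-\tfrac13V_{2\theta},\qquad V_\theta=\frac{\rP_{(1+\theta)t}\,g-\rP_{(1-\theta)t}\,g}{2\theta t}.
\]
By \eqref{grad}, $V$ is $C/(\theta t)$-Lipschitz. This difference formula has order four. More precisely, $V-\cL\rP_tg$ is obtained from $g$ by a spectral multiplier of modulus at most
\[
C\xi(\theta t\xi)^4e^{-t\xi/2}\le C\theta^4t^{-1}(1-e^{-t\xi}).
\]
Since also $\xi e^{-t\xi}\le t^{-1}(1-e^{-t\xi})$, we have $\|V\|_2\le C\varrho/t$. By Lemma \ref{lem:duh} and $1/\gamma\le\varrho^2$, the error $E=\dv_\pi H_t-V$ satisfies
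\[
\|E\|_2\le C\theta^4\varrho/t+C\sqrt{\gamma d}\,\log(e/\gamma)\le C\sqrt{1+\delta}\,\varrho^{1/5}/t .
\]
The Poincar\'e inequality gives $\gamma^2\sd\ps FV\lesssim\gamma^2\varrho/(\theta t)\lesssim(\gamma/t)\eta$. On the set $\Omega=\{|F|\le\|F\|_2+\varrho\}$, we have $\gamma^2\|\ps FE\1_\Omega\|_2\lesssim(\gamma/t)\eta$. By \eqref{lp} with $p=6$, $\pi(\Omega^c)\lesssim\varrho^{-6}$.

Now write $\Var(I)=\frac12\E(I(x)-I(x'))^2$, where $I=I(r,t)$ and $x'$ is an independent copy of $x$. On $\Omega\times\Omega$, use \eqref{three} and the bounds above. On the complement, use $|I|\le2d$. The contribution of the complement to $\gamma^2\sd(I)$ is $\lesssim\gamma^2d\varrho^{-3}\lesssim\varrho^{-1}\le\gamma\varrho$. This proves \eqref{claim}.
\end{proof}

\subsection{Consequences of a positive acceptance rate}\label{sec:red}

We first exclude large step sizes.

\begin{lemma}\label{lem:large}
For every $\gamma>0$, we have $a\lesssim\big(d\min(\gamma,1)^3\big)^{-25}$.
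\end{lemma}

\begin{proof}
Assume $\E x=0$, and let $Q=|y|^2-|x|^2$. Since $Q^*=-Q$,
\[
a=\int\min(\mu,\mu^*)\le2\,\Pp(Q\le0).
\]
From $\E\ps xg=d$, we get $\E Q=\gamma^2\E|g|^2\ge\gamma^2d/\kappa$. As a function of $(x,G)$, $Q$ has gradient $(2(y-x)-2\gamma H_xy,\ 2\sqrt{2\gamma}\,y)$. By \eqref{lp}, the $L^{50}$ norms of $x$, $g$ and $G$ are $\lesssim\sqrt d$. A second application of \eqref{lp} gives $\|Q-\E Q\|_{50}\lesssim(\sqrt\gamma+\gamma^2)\sqrt d$. Markov's inequality concludes the proof.
\end{proof}

For the rest of this subsection, let $\gamma\le1$. To localize the Stein identity, we split the proposal into two Gaussian steps:
\[
w=x-\gamma g_x+\sqrt\gamma\,G_1,\qquad y=w+\sqrt\gamma\,G_2 .
\]
Given $w$, the point $y$ has law $\cN(w,\gamma I_d)$ and is independent of $x$. Also $w=\frac12(x-\gamma g_x+y)+\zeta$, where $\zeta=\frac12\sqrt\gamma(G_1-G_2)$ is independent of $(x,y)$. For a function $\chi(x,w)$, its derivative along $Z$ at fixed $\zeta$ is
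\[
Z\chi=\ps{\nabla_x\chi}{Z_x}+\ps{\nabla_w\chi}{Z_w},\qquad Z_w=\tfrac\gamma2(g_y-g_x)-\tfrac\gamma2H_xZ_x .
\]

\begin{lemma}\label{lem:stein}
Let $\chi(x,w)$ be bounded and Lipschitz. Let $\phi:\R\to\R$ be bounded, Lipschitz and piecewise $C^1$, with left derivative $\phi'$, and set $\|\phi'\|_*=\sup_u|\phi'(u)|e^{u_+/2}$. Then
\begin{multline}\label{stein}
\big|\E\big[\chi\,\{(\Lambda-\lambda)\phi(\Lambda)-2\lambda\phi'(\Lambda)\}\big]\big|\\
\le\big(\|\phi\|_\infty+2\|\phi'\|_*\big)\|\chi\|_2\|\Gamma-\lambda\|_2+\|\phi\|_\infty\E|Z\chi| .
\end{multline}
If $\ell(w)$ is $\gamma^{-1/2}$-Lipschitz and $\omega(x)$ is $\gamma^{-1/10}$-Lipschitz, then
\begin{equation}\label{Zl}
\|Z\ell\|_2+\|Z\omega\|_2\lesssim\eta .
\end{equation}
\end{lemma}

\begin{proof}
For $\phi\in C^1$, Lemma \ref{lem:id} and integration by parts give
\[
\E[\chi\Lambda\phi(\Lambda)]=\E\big[\chi\Gamma\phi(\Lambda)+\chi(\Gamma+\Gamma^*)\phi'(\Lambda)+\phi(\Lambda)Z\chi\big].
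\]
The general case follows by approximating $\phi(u)$ by $s^{-1}\int_{u-s}^u\phi$ as $s\downarrow0$. Since $\mu^*=e^{-\Lambda}\mu$, we have $\|(\Gamma^*-\lambda)e^{-\Lambda/2}\|_2=\|\Gamma-\lambda\|_2$. The Cauchy--Schwarz inequality now gives \eqref{stein}.

Given $w$, the density of $x$ is proportional to $\exp(-U(x)-|w-x+\gamma g_x|^2/(2\gamma))$. The gradient of its log-density relative to $\cN(w,\gamma I_d)$ is
\[
-H_x(w-x+\gamma g_x)=-\sqrt\gamma\,H_xG_1 .
\]
By \eqref{T2}, we can construct $x'$ such that $\E|x-x'|^2\le\gamma^3d$ and such that, given $w$, the points $x'$ and $y$ are independent with law $\cN(w,\gamma I_d)$. The Gaussian Poincar\'e inequality given $w$ yields $\|\ps{\nabla\ell(w)}{g_y-g_{x'}}\|_2\le\sqrt2$. Since $\|Z_x\|_2\le C\gamma^{3/2}\sqrt d$, we obtain $\|Z\ell\|_2\le C(\gamma+\gamma^2\sqrt d)\lesssim\eta$.

Given $x$, the vector $Z_x$ is $2\gamma$-Lipschitz in $y$ and has mean $\int_0^\gamma(g_\gamma-g_t)\,\dd t$. By \eqref{rho} and the Gaussian Poincar\'e inequality, $\|Z\omega\|_2\lesssim\gamma^{-1/10}(\gamma\varrho+\gamma^{3/2})\lesssim\eta$.
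\end{proof}

For $0\le K\le\lambda/2$, apply \eqref{stein} with $\chi=1$ and $\phi(u)=\exp(-u_+/4-(u-K)_+/4)$. The function $(\lambda-u)\phi+2\lambda\phi'$ is at least $\lambda$ for $u\le0$, nonnegative on $(0,K]$, and at least $-(K+2)e^{-K/4}$ for $u>K$. Since $a\le2\,\Pp(\Lambda\le0)$, we get
\begin{equation}\label{aK}
\tfrac12\lambda a\le(K+2)e^{-K/4}+2e^{K/4}\|\Gamma-\lambda\|_2 .
\end{equation}
Take $K=0$ and use Proposition \ref{pr:conc}. For a universal $C_1\ge1$, this shows that
\begin{equation}\label{aS}
\Sigma\ge\max(1,C_1\delta)\quad\Longrightarrow\quad a\le\frac C\Sigma+C\kappa^C\sqrt{1+\delta}\,\Big(\frac\gamma\Sigma\Big)^{2/5}.
\end{equation}

\begin{lemma}\label{lem:red}
Let $\gamma>0$ be arbitrary, and suppose that $d\ge C(\kappa/a)^C$ with $C$ large enough. Then
\[
\gamma\le1,\qquad\gamma\lesssim(ad)^{-1/3},\qquad\eta\lesssim a^{-2}\gamma^{2/5},\qquad\lambda\le8\log(8/a).
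\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:large} gives $d\min(\gamma,1)^3\lesssim1/a$. This proves the first two claims and $\delta\lesssim1/a$. If the hypothesis of \eqref{aS} holds, then the last term there is at most $a/2$ for $d$ as assumed, so $\Sigma\le C/a$. In either case $\Sigma\lesssim1/a$, which proves the bound on $\eta$. In particular, $\|\Gamma-\lambda\|_2\le a^2/4$ for $d$ as assumed. Let $K=4\log(8/a)$. If $\lambda\ge2K$, then $\lambda\ge\max(16,K+2)$, and \eqref{aK} gives $a/2\le a/8+a/4$, a contradiction.
\end{proof}

We call a quantity \emph{negligible} if it is bounded by an expression of the form \eqref{es}, and we let the constants in $\es$ change from line to line. The bounds involving $\es$ in Theorems \ref{th:clt}--\ref{th:limit} are trivial if $\es\ge1$. In their proofs, we may therefore assume that Lemma \ref{lem:red} applies, and that any finite number of negligible quantities are small. Then $e^\lambda\le Ca^{-8}$, and $C(\kappa/a)^C\gamma^c$ is negligible for any fixed $C,c>0$.

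\subsection{Proof of Theorem \ref{th:clt}}

Let $K_0=\frac12\log(1/\gamma)$. We may assume $K_0\ge3\lambda+1$. For $\phi(u)=\exp(\min(u-K_0,0))$, we have $\|\phi'\|_*\le\gamma^{-1/4}$ and
\[
(u-\lambda)\phi-2\lambda\phi'\ge(u-3\lambda)\phi\ge(1+u-K_0)\1_{u\ge K_0}-e^{3\lambda-K_0}.
\]
Hence \eqref{stein} gives the tail bound
\begin{equation}\label{tail}
\E\big[(1+\Lambda-K_0)\1_{\Lambda\ge K_0}\big]\lesssim e^{3\lambda}\gamma^{1/2}+\gamma^{-1/4}\eta\lesssim a^{-C}\gamma^{3/20}.
\end{equation}

We prove a conditional version of the theorem, which is needed later. For every $\gamma^{-1/2}$-Lipschitz $\ell:\R^d\to[0,1]$,
\begin{equation}\label{cclt}
\big|\E\big[\ell(w)\{h(\Lambda)-\E h(N)\}\big]\big|\le\es .
\end{equation}
Suppose first that $\lambda\le\gamma^{1/5}$. Since $\E\Lambda_-\le\E(e^{-\Lambda}-1)_+=1-a$, \eqref{pinsker} gives $\E|\Lambda|+\E|N|\le C\sqrt\lambda$, and \eqref{cclt} follows.

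Now let $\lambda>\gamma^{1/5}$. By \cite[Lemma 2.4]{CGS} and scaling, Stein's equation
\[
(u-\lambda)\phi_0(u)-2\lambda\phi_0'(u)=h(u)-\E h(N)
\]
has a $C^1$ solution with $|\phi_0|\le2$ and $|\phi_0'|\le\lambda^{-1/2}$. The function $\phi(u)=\phi_0(u\wedge K_0)$ solves this equation up to an error of at most $2(1+K_0)(1+u-K_0)\1_{u>K_0}$. By \eqref{tail}, this error has negligible expectation. Moreover, $\|\phi'\|_*\le\gamma^{-7/20}$. By \eqref{Zl}, the right side of \eqref{stein} with $\chi=\ell$ is $\lesssim a^{-2}\gamma^{1/20}$. This proves \eqref{cclt}, and $\ell=1$ gives the first assertion.

For $h(u)=e^{-u_+}$, we have $\E h(N)=2\Phi(-\sqrt{\lambda/2})$. Hence $|a-2\Phi(-\sqrt{\lambda/2})|\le C(\kappa/a)^Cd^{-c}$. By \eqref{pinsker}, $2\Phi(-\sqrt{\lambda/2})\le e^{-\lambda/4}\le(2a)^{1/4}$, so the same difference is also at most $(2a)^{1/4}$. Use the first bound if $a\ge d^{-c/(2C)}$, and the second otherwise.\qed

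\subsection{Proof of Theorem \ref{th:mix}}

By \eqref{tail}, every $f$ with values in $[0,1]$ satisfies
\begin{equation}\label{crude}
\E(f(x)-f(y))^2\le2\gamma^{-1/2}\cE(f)+\es .
\end{equation}
This controls the oscillations of $f$ on the scale of one step. For larger scales, we apply the Poincar\'e inequality to a smoothed local median of $f$.

\emph{Step 1: large energy errors are rare locally.} Let $\chi=(\omega(x)\ell(w))^2$, where $\omega$ and $\ell$ are as in Lemma \ref{lem:stein} and take values in $[0,1]$. Then $\|\chi\|_2\le\sqrt{\E\chi}$ and $\E|Z\chi|\lesssim\eta\sqrt{\E\chi}$. With $\phi(u)=\min(1,u_+)$, \eqref{stein} and Young's inequality give
\[
\E[\chi\Lambda\phi(\Lambda)]\le(3\lambda+1)\E\chi+C\kappa^C\eta^2 .
\]
Set $K=8(3\lambda+1)$, so that $e^K\le Ca^{-C}$. Then
\begin{equation}\label{local}
\E[\chi\1_{\Lambda>K}]\le\tfrac18\E\chi+C\kappa^C\eta^2 .
\end{equation}

\emph{Step 2: the local median.} For $u\in[0,1]$, let $p_u(w)=\Pp(f(y)>u\,|\,w)$. This function is smooth and $\gamma^{-1/2}$-Lipschitz. Fix a smooth nondecreasing $\Theta$ equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. Define
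\[
q(w)=\int_0^1\Theta(p_u(w))\,\dd u,\qquad\bar q(x)=\E[q(w)\,|\,x],\qquad\ell_u=\big(\min(p_u,1-p_u)-\tfrac14\big)_+ .
\]
Since $\Theta(p)\le3p$ and $1-\Theta(p)\le3(1-p)$,
\[
|f(x)-q(w)|\le3\int_0^1|\1_{f(x)>u}-p_u(w)|\,\dd u=3\,\E\big[|f(x)-f(y)|\,\big|\,x,w\big].
\]
Put $\mathcal J=e^K\cE(f)/\gamma$. By \eqref{crude} and Jensen's inequality,
\begin{equation}\label{fq}
\|f-\bar q\|_2^2\le C\mathcal J+\es .
\end{equation}
Also, $\ell_u\ge1/12$ wherever $\Theta'(p_u)\ne0$. Thus
\begin{equation}\label{gq}
|\nabla\bar q(x)|\le C\gamma^{-1/2}\int_0^1\E[\ell_u(w)^2\,|\,x]\,\dd u .
\end{equation}

Let $c_u$ be the indicator that exactly one of $f(x)$ and $f(y)$ exceeds $u$. Where $\ell_u(w)>0$, we have $\E[c_u\,|\,x,w]\ge1/4$. Hence \eqref{local}, applied to $\chi_u=(\omega\ell_u)^2$, gives
\[
\tfrac14\E\chi_u\le\E[\chi_uc_u]\le\E[\omega^2c_u\1_{\Lambda\le K}]+\tfrac18\E\chi_u+C\kappa^C\eta^2 .
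\]
We integrate over $u$, using $\int_0^1c_u\,\dd u=|f(x)-f(y)|$ and $\E[(f(x)-f(y))^2\1_{\Lambda\le K}]\le2e^K\cE(f)$. The quantity $\kappa^C\eta^2/\sqrt\gamma\lesssim a^{-4}\gamma^{3/10}$ is negligible. By \eqref{gq} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{weight}
\int\omega^2|\nabla\bar q|\,\dd\pi\le C\|\omega^2\|_2\sqrt{\mathcal J}+\es
\end{equation}
for every $\gamma^{-1/10}$-Lipschitz $\omega:\R^d\to[0,1]$.

\emph{Step 3: the variance of $\bar q$.} For $0<s\le1$, let $n_s=\|\nabla\rP_s\bar q\|_2$ and $b_s=\sqrt s\,|\nabla\rP_s\bar q|/C_0$. By \eqref{grad}, we have $0\le b_s\le1$, and $\omega_s=(\rP_sb_s)^{1/2}$ is $C_0s^{-1/2}$-Lipschitz. Also $\|\omega_s^2\|_2\le\sqrt s\,n_s/C_0$. By \eqref{grad} and the symmetry of $\rP_s$,
\[
n_s^2\le eC_0s^{-1/2}\int b_s\,\rP_s|\nabla\bar q|\,\dd\pi=eC_0s^{-1/2}\int\omega_s^2|\nabla\bar q|\,\dd\pi .
\]
Let $s_0=C_0^2\gamma^{1/5}$, which is negligible. For $s\ge s_0$, apply \eqref{weight} with $\omega=\omega_s$ and use Young's inequality. For $s<s_0$, apply it with $\omega=1$. This gives
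\[
n_s^2\le C\mathcal J+s^{-1/2}\es\quad(s\ge s_0),\qquad n_s^2\le Cs^{-1/2}(\sqrt{\mathcal J}+\es)\quad(s<s_0).
\]
Since $\sqrt{s_0\mathcal J}\le s_0+\mathcal J$, the Poincar\'e inequality yields
\[
\Var_\pi(\bar q)=2\int_0^1n_s^2\,\dd s+\Var_\pi(\rP_1\bar q)\le2\int_0^1n_s^2\,\dd s+\kappa n_1^2\le C\kappa\mathcal J+\es .
\]
Together with \eqref{fq}, this proves \eqref{wpi}.

\emph{Step 4: convergence.} Let $f_n$ be the density of $\nu\bar\rK_\gamma^n$ with respect to $\pi$, and let $v_n=\Var_\pi(f_n)$. Then $0\le f_n\le M$ and $v_0\le M$. Since $\bar\rK_\gamma$ is a positive semidefinite contraction, $v_{n+1}\le v_n-\cE(f_n)/2$. Applying \eqref{wpi} to $f_n/M$ gives $v_{n+1}\le v_n-ca^Cm\gamma(v_n-M^2\es)$. Iteration proves \eqref{chi}.\qed

\subsection{Proof of Theorem \ref{th:limit}}

(i) Let $\alpha(x)=\E[e^{-\Lambda_+}\,|\,x]$. The process $A_n-\sum_{k<n}\alpha(X_k)$ is a martingale with variance at most $n$, and $1/n$ is negligible. By reversibility,
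\[
\Var\Big(\frac1n\sum_{k<n}\alpha(X_k)\Big)=\E\big[f(x)(e^{-\Lambda_+}-a)\big],\qquad f=\varphi_n(\rK_\gamma)\alpha ,
\]
where $\varphi_n(z)=n^{-2}\sum_{j,k<n}z^{|j-k|}$. The function $f$ takes values in $[0,1]$. On $[-1,1]$, we have $0\le\varphi_n\le1$ and
\[
(1-z)\varphi_n(z)=\frac{1+z}n-\frac{2z}{n^2}\sum_{k<n}z^k\le\frac4n .
\]
Hence $\cE(f)\le4/n\le4\gamma^{3/4}$. Let $\ell(w)=\E[f(y)\,|\,w]$, which is $\gamma^{-1/2}$-Lipschitz. By Jensen's inequality and \eqref{crude}, $\|f(x)-\ell(w)\|_2$ is negligible. By \eqref{cclt}, applied with this $\ell$ and with $\ell=1$, so is $|\E[\ell(w)(e^{-\Lambda_+}-a)]|$. This proves (i).

(ii) By \eqref{pinsker}, \eqref{Sig} and Proposition \ref{pr:conc}, for $\gamma\le1$,
\begin{equation}\label{reject}
1-a\le C\gamma\sqrt d .
\end{equation}
Let $\hat G_j=\gamma^{-1/2}(B_{j\gamma}-B_{(j-1)\gamma})$, and let $(\hat X_j)$ be ULA driven by $(\hat G_j)$ from $X_0$. Conditionally on acceptance at $x$, the Gaussian vector in \eqref{ula} has density at most $1/\alpha(x)$ with respect to $\cN(0,I_d)$. By \eqref{T2}, its law is within $\mathbf W_2$ distance $\sqrt{2\log(1/\alpha(x))}$ of $\cN(0,I_d)$.

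We construct $(X_k)$ as follows. At step $k$, decide to accept with probability $\alpha(X_k)$, using independent randomness. In case of acceptance, draw the conditioned Gaussian vector from an optimal coupling with $\hat G_{A_k+1}$. This vector has not been used before, so $(X_k)$ has kernel $\rK_\gamma$. The map $x\mapsto x-\gamma g_x$ is $(1+\gamma)$-Lipschitz, and $\alpha^2\log(1/\alpha)\le1-\alpha$. By stationarity and \eqref{reject},
\[
\E\max_{k\le T/\gamma}|X_k-\hat X_{A_k}|\le e^T\,\frac T\gamma\,\sqrt{2\gamma}\,\sqrt{2(1-a)}\le C_Td^{1/4}.
\]
The same recursion and \eqref{sync} give $\E\max_{j\le T/\gamma}|\hat X_j-Y_{j\gamma}|\le C_T\sqrt{\gamma d}$.

It remains to compare $Y_{A_k\gamma}$ with $Y_{ak\gamma}$. Applying (i) on blocks of length $\lceil\gamma^{-3/4}\rceil$ gives $\E\max_{k\le T/\gamma}\gamma|A_k-ak|\le C_T\es$. Doob's $L^4$ inequality on intervals of length $r\le1$, and the Cauchy--Schwarz inequality for the drift, give
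\[
\E\sup\{|Y_t-Y_s|:s,t\le T,\ |t-s|\le r\}\le C_Tr^{1/4}\sqrt d .
\]
Take $r=\sqrt{\es}$ and apply Markov's inequality.\qed

\subsection{Proof of Theorem \ref{th:opt}}

We proved \eqref{gstar} after \eqref{Sig}. We use repeatedly that $\Sigma\le\gamma/\gamma_*$ for $\gamma\le\gamma_*$, and that $\Sigma\ge\gamma/\gamma_*$ for $\gamma\ge\gamma_*$.

\emph{Upper bound.} Let $\gamma=c\min(\gamma_*,d^{-1/3})$ with $c$ small. Proposition \ref{pr:conc} gives $\lambda\le1/2$, so $a\ge1/2$ by \eqref{pinsker}. Then \eqref{chi} with $M=2$ gives $t_{\rm mix}(\gamma)\le C\kappa/\gamma$.

\emph{Lower bound.} We claim that, for all $\gamma>0$,
\begin{equation}\label{speed}
a\min(\gamma,1)\lesssim\gamma_* .
\end{equation}
This is clear if $\gamma\le\gamma_*$. If $d\min(\gamma,1)^3\ge d^{1/25}$, then Lemma \ref{lem:large} gives $a\lesssim1/d\le\gamma_*$. In the remaining case, $\gamma_*<\gamma\le1$, $\Sigma\ge1$ and $\delta\le d^{1/25}$. If $\Sigma\le C_1\delta$, then Lemma \ref{lem:large} gives $a\le a^{1/25}\lesssim1/\delta\lesssim1/\Sigma\le\gamma_*/\gamma$. Otherwise, \eqref{aS} gives
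\[
a\gamma\lesssim\gamma_*+\gamma\sqrt{1+\delta}\,\gamma_*^{2/5}.
\]
Since $\gamma\sqrt{1+\delta}\le\sqrt2\,d^{-3/10}\le\sqrt2\,\gamma_*^{3/5}$, this proves \eqref{speed}.

Let $(X_k)$ now be the stationary lazy chain, and let $b_i$ be the median of the $i$-th coordinate under $\pi$. We shall find $i$ such that
\begin{equation}\label{cross}
\Pp(X_0^i\le b_i<X_n^i)\le1/16\qquad\text{for all }n\le c\kappa^{-C}/\gamma_* .
\end{equation}
For $\nu=2\cdot\1_{\{x^i\le b_i\}}\pi$, this implies $\|\nu\bar\rK_\gamma^n-\pi\|_{\rm TV}\ge3/8$, as required.

If $\gamma\ge1$, the probability in \eqref{cross} is at most $na$, and \eqref{speed} applies. Let $\gamma\le1$. The Poincar\'e inequality gives $\sd(|g|^2)+\sd(|G|^2)\lesssim\sqrt d$. Hence
\[
\sum_i\cE(x^i)\le\E\big[(\gamma^2|g|^2+2\gamma|G|^2)e^{-\Lambda_+}\big]\lesssim\gamma(ad+\sqrt d)\lesssim\gamma_*d .
\]
Choose $i$ with $\cE(x^i)\lesssim\gamma_*$. By the spectral theorem, $\E(X_n^i-X_0^i)^2\le n\cE(x^i)$. A probability density $p$ on $\R$ with $(\log p)''\ge-1$ is bounded by $(2\pi)^{-1/2}$. Applying this to the conditional densities of $x^i$ shows that its marginal density is at most $1$. The probability in \eqref{cross} is therefore at most $r+n\cE(x^i)/r^2$ for every $r>0$. Taking $r=1/32$ proves \eqref{cross}.

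\emph{Tuning by the acceptance rate.} Suppose that $a\in[a_0,1-a_0]$ and $d\ge C(\kappa/a_0)^C$. By Lemma \ref{lem:red}, $\gamma\le1$. By \eqref{pinsker}, \eqref{Sig} and Proposition \ref{pr:conc}, $2a_0^2\le\lambda\lesssim\Sigma$. Thus $a_0^2\gamma_*\lesssim\gamma$. Now \eqref{chi} gives $t_{\rm mix}(\gamma)\le C(\kappa/a_0)^C/\gamma_*$, and the lower bound in \eqref{opt} completes the proof.\qed

\subsection{Proof of Proposition \ref{pr:nice}}

Let $\mathcal C(t)=\E\ps{H(x)}{H(x_t)}$ and $\mathcal D(t)=\E|g(x_t)-g(x)|^2$. By \eqref{barG},
\begin{equation}\label{lamCD}
\lambda=\frac\gamma4\mathcal D(\gamma)-\gamma^2\mathcal C(\gamma)+\int_0^\gamma t\,\mathcal C(t)\,\dd t .
\end{equation}
Implied constants below are at most $C(1+L_3)^2$. By \eqref{div}, $\|\cL H\|_2^2=O(d)$. Together with \eqref{sync} and the spectral theorem, this gives
\[
\mathcal C(t)=\E\ps H{\rP_tH}+O(t^{3/2}d)=\mathcal C(0)-tM_4+O(t^{3/2}d).
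\]
Let $f(x,z)=|g(z)-g(x)|^2$. Then $\mathcal D'(t)=\E[(\Delta_zf-\ps{g_x}{\nabla_zf})(x,x_t)]$. Integrating the second term by parts with respect to $\pi$, we find
\begin{align*}
\mathcal D'(t)&=2\mathcal C(t)+2t\,\E\big\langle H(x),\,H(x_t)^2+\D^3U(x_t)[g(x_t)-g(x)]\big\rangle\\
&=2\mathcal C(t)+2t\,\E\Tr(H^3)+O(t^{3/2}d).
\end{align*}
Substitution in \eqref{lamCD} yields
\[
\lambda=\gamma^3\Big(\frac14\E\Tr(H^3)+\frac5{12}M_4\Big)+O(\gamma^{7/2}d).
\]
Finally, the identity in \eqref{div}, applied to the rows of $H$, gives $M_1=M_4+\E\Tr(H^3)$.\qed

\begin{thebibliography}{99}
\bibitem{AC} J. M. Altschuler and S. Chewi, \emph{Faster high-accuracy log-concave sampling via algorithmic warm starts}, J. ACM 71 (2024).
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{BO} N. Bou-Rabee and S. Oberd\"orster, \emph{Mixing of Metropolis-adjusted Markov chains via couplings: the high acceptance regime}, Electron. J. Probab. 29 (2024).
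\bibitem{BPS} L. A. Breyer, M. Piccioni and S. Scarlatti, \emph{Optimal scaling of MaLa for nonlinear regression}, Ann. Appl. Probab. 14 (2004).
\bibitem{Ch} S. Chatterjee, \emph{Fluctuations of eigenvalues and second order Poincar\'e inequalities}, Probab. Theory Related Fields 143 (2009).
\bibitem{CCLZ} F. Chen, S. Chewi, J. Lu and M. S. Zhang, \emph{Sharp dimensional analysis of midpoint methods for Langevin sampling}, arXiv:2610.06308.
\bibitem{CGS} L. H. Y. Chen, L. Goldstein and Q.-M. Shao, \emph{Normal Approximation by Stein's Method}, Springer, 2011.
\bibitem{CG1} Y. Chen and K. Gatmiry, \emph{A simple proof of the mixing of Metropolis-adjusted Langevin algorithm under smoothness and isoperimetry}, arXiv:2304.04095.
\bibitem{CG2} Y. Chen and K. Gatmiry, \emph{When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm?}, arXiv:2304.04724.
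\bibitem{CLA} S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic and P. Rigollet, \emph{Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm}, COLT, 2021.
\bibitem{DSZ} P. Dobson, J. M. Sanz-Serna and K. C. Zygalakis, \emph{Optimal scaling of MCMC algorithms: the Hamiltonian approach}, arXiv:2607.00586.
\bibitem{DE} A. Durmus and A. Eberle, \emph{Asymptotic bias of inexact Markov chain Monte Carlo methods in high dimension}, Ann. Appl. Probab. 34 (2024), 3435--3468.
\bibitem{GIKP} S. Gupta, A. Irb\"ack, F. Karsch and B. Petersson, \emph{The acceptance probability in the hybrid Monte Carlo method}, Phys. Lett. B 242 (1990).
\bibitem{KR} M. Kim and V. Rao, \emph{Spectral gap inheritance for Metropolis--Hastings with reversible proposals}, arXiv:2611.02381.
\bibitem{Le} M. Ledoux, \emph{A simple analytic proof of an inequality by P. Buser}, Proc. Amer. Math. Soc. 121 (1994).
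\bibitem{LST} Y. T. Lee, R. Shen and K. Tian, \emph{Lower bounds on Metropolized sampling methods for well-conditioned distributions}, NeurIPS, 2021.
\bibitem{LZ} T. J. Lyons and W. Zheng, \emph{A crossing estimate for the canonical process on a Dirichlet space and a tightness result}, Ast\'erisque 157--158 (1988).
\bibitem{Mi} E. Milman, \emph{On the role of convexity in isoperimetry, spectral gap and concentration}, Invent. Math. 177 (2009).
\bibitem{Ob} S. Oberd\"orster, \emph{High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo}, arXiv:2611.21305.
\bibitem{PW} F. Pedrotti and P. A. Whalley, \emph{Wasserstein mixing time of the unadjusted Langevin algorithm}, arXiv:2608.02430.
\bibitem{PST} N. S. Pillai, A. M. Stuart and A. H. Thi\'ery, \emph{Optimal scaling and diffusion limits for the Langevin algorithm in high dimensions}, Ann. Appl. Probab. 22 (2012).
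\bibitem{RR} G. O. Roberts and J. S. Rosenthal, \emph{Optimal scaling of discrete approximations to Langevin diffusions}, J. R. Stat. Soc. Ser. B 60 (1998).
\bibitem{RT} G. O. Roberts and R. L. Tweedie, \emph{Exponential convergence of Langevin distributions and their discrete approximations}, Bernoulli 2 (1996).
\bibitem{TP} M. K. Titsias and O. Papaspiliopoulos, \emph{Auxiliary gradient-based sampling algorithms}, J. R. Stat. Soc. Ser. B 80 (2018).
\bibitem{VK} J. Vogrinc and W. S. Kendall, \emph{Counterexamples for optimal scaling of Metropolis--Hastings chains with rough target densities}, Ann. Appl. Probab. 31 (2021).
\bibitem{WSC} K. Wu, S. Schmidler and Y. Chen, \emph{Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling}, J. Mach. Learn. Res. 23 (2022).
\bibitem{YRR} J. Yang, G. O. Roberts and J. S. Rosenthal, \emph{Optimal scaling of random-walk Metropolis algorithms on general target distributions}, Stochastic Process. Appl. 130 (2020).
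\end{thebibliography}

\end{document}
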